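# The Robustness Measure of Transient Stability Is PSPACE-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust transient stability certificates give a lower bound on the power disturbance that a grid tolerates without violating its angle and frequency limits. In this paper we ask how close a tractable certificate can come to the true value. For the lossless swing equations with $n$ machines, we prove that approximating this value is PSPACE-complete within any factor $2^{n^p}$, and within any factor $n^p$ when the data are polynomially bounded. The result holds for unloaded networks with equal inertias, and it does not depend on the choice of limits. It is PSPACE-hard to tell a network in which a small disturbance causes a pole slip from one in which much larger disturbances barely move any machine. We also prove, without complexity assumptions, that convex Lyapunov functions lose an unbounded factor on networks of a fixed size.

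**Index Terms:** Power systems, stability of nonlinear systems, Lyapunov methods, robust control, computational complexity.

## I. Introduction

Renewable generation and large computing loads expose the power grid to persistent fluctuations whose size is known better than their waveform. An operator therefore needs to know how large these fluctuations may be before a generator loses synchronism or a protective relay trips.

Aolaritei, Lee, Vu and Turitsyn [1] formalized this question. They asked for a scalable way to compute an invariant region inside the angle and frequency limits, together with the disturbance magnitude under which it remains invariant. They obtained a sufficient condition from a class of convex Lyapunov functions, building on [2]. Other tractable conditions rest on small-gain arguments [3], on Lyapunov functions for inverter networks [4], and, for step changes of load, on the convexity of the energy at line angles below $\pi/2$ [5]. Limits under periodic forcing are computed in [6]. These works do not bound the ratio between the computed value and the true worst-case tolerance.

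Hardness results are known for neighboring problems. Static AC feasibility is NP-hard [7], [8], and so are many stability and invariance questions for general polynomial or trigonometric vector fields [9]. Motion planning for frictional mechanisms is PSPACE-hard [10]. These results do not apply to lossless swing networks, which have a strictly convex energy and a single equilibrium within the usual operating limits. To our knowledge, no complexity lower bound was known for the problem posed in [1].

This paper makes the following contributions.

- First, we determine the complexity of that problem. Approximating the robustness measure is PSPACE-complete, even within exponential factors (Theorem 3). The hardness also applies to loss of synchronism without operational constraints.
- Second, we deduce that, unless NP = PSPACE, every class of short and efficiently checkable certificates is conservative by such factors on some networks. This holds however much time is spent searching for the certificate.
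- Third, we prove unconditionally that convex invariant sets, and hence convex Lyapunov functions, are conservative by an unbounded factor on networks of 428 machines (Theorem 4).

The proof uses two classical effects. A tuned absorber drains energy in a narrow frequency band [11], and a drive of limited power can be trapped at a resonance, which is the Sommerfeld effect [12]. A machine's swing frequency depends on its amplitude, so an absorber creates a barrier at one amplitude. We show that the barrier opens only when other machines cancel the excitation of the absorber. Cancellation between different harmonics lets machines test each other's amplitudes, and these tests enforce the rules of the pebble game [13].

Section II gives the model and the problem. Section III constructs the networks. Sections IV and V prove the lower and upper bounds on their robustness. Section VI derives the main results, and Section VII concludes.

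## II. Power System Model

We write $\mathrm i$ for the imaginary unit. For a measurable disturbance, $\|\eta\|=\operatorname{ess\,sup}_t\|\eta(t)\|_\infty$.

### A. Swing equation model

Consider a connected network of $n$ machines and an infinite bus, numbered $0$, with $\theta_0=0$. The dynamics are

$$
m_i\ddot\theta_i+d_i\dot\theta_i=P_i-\sum_{j\sim i}y_{ij}\sin(\theta_i-\theta_j)+\eta_i,\qquad i=1,\dots,n. \tag{1}
$$

A network is specified by positive rationals $m_i$, $d_i$, $y_{ij}=y_{ji}$, and rational equilibrium angles $\theta^*$, which determine the injections $P$. The state is $x=(\theta,\omega)$ with $\omega=\dot\theta$, and the equilibrium is $x^*=(\theta^*,0)$.

### B. Pendulum representation

An undamped, unloaded machine tied to the infinite bus obeys $\ddot q+\rho^2\sin q=0$. Its energy $h$ and its amplitude $\alpha\in[0,\pi)$ are related by

$$
h=\tfrac12\dot q^2+\rho^2(1-\cos q)=\rho^2(1-\cos\alpha).
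$$

Its *free motions* are $q=Q(\alpha,\varphi)$, with $\alpha$ constant and $\dot\varphi=\rho\,\Omega(\alpha)$. Here $Q$ is smooth, $Q(\alpha,0)=0$, $Q(\alpha,\pi/2)=\alpha$, and $\Omega(\alpha)=\pi/(2K(\sin\frac\alpha2))$, where $K$ is the complete elliptic integral as a function of the modulus. The Fourier series of the Jacobi function cn [14, §22.11] gives

$$
\sin Q(\alpha,\varphi)=\sum_{l\ \mathrm{odd}}s_l(\alpha)\sin l\varphi,\qquad
s_l(\alpha)=\frac{4l\,\Omega(\alpha)^2}{\cosh\big(l\,\Omega(\alpha)K(\cos\frac\alpha2)\big)}. \tag{2}
$$

We use the following facts.

- $\Omega(0)=1$, and $\Omega'<0$ on $(0,\pi)$.
- $0<s_l(\alpha)\le2$ for $\alpha>0$.
- Since $K\ge\pi/2$, the sum $\sum_l s_l$ is bounded on $[0,\pi)$, and $\sum_l l s_l$ is bounded on $[0,1]$.
- By the logarithmic asymptotics of $K$ [14, §19.12], $\Omega(\alpha)\to0$ as $\alpha\to\pi$, and $\cos\frac\alpha2\le Ce^{-\pi/(2\Omega(\alpha))}$ for an absolute constant $C$.

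### C. Problem formulation

The operational constraints define the set

$$
\mathcal C=\{x:\ |\theta_i-\theta_j|\le\bar\theta_{ij}\text{ on every line},\ |\omega_i|\le\bar\omega_i\text{ at every machine}\},
$$

with rational limits and with $x^*$ in its interior.

**Definition 1.** The *robustness measure* $\eta^*$ is the supremum of all $\bar\eta$ for which some set $\mathcal X$, with $x^*\in\mathcal X\subseteq\mathcal C$, is invariant under every disturbance with $\|\eta\|\le\bar\eta$.

The smallest candidate for $\mathcal X$ is the reachable set from $x^*$. Hence $\eta^*$ is also the infimum of $\|\eta\|$ over the disturbances that drive the network from $x^*$ out of $\mathcal C$.

The *gap problem* is the following: given a network, limits and rationals $0<a<a'$, decide whether $\eta^*<a$ or $\eta^*\ge a'$, under the promise that one of these holds. An algorithm that returns a number in $[\eta^*/G,\eta^*]$ solves the gap problem with $a'=Ga$.

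## III. Network Construction

### A. Pebbling and switching

In the pebble game one is given a directed acyclic graph with a single sink, and a budget $\kappa$. The set $S$ of pebbled vertices is initially empty. A vertex may be removed from $S$ at any time. It may be added if all its predecessors are in $S$ and $|S|<\kappa$. Deciding whether the sink can be pebbled is PSPACE-complete ([13]; see [15] for this form of the rules). We call the instance *solvable* if it can.

We may assume that $\kappa$ is at least 3 and at most the number of vertices. Add two vertices $v_1,v_2$ whose only predecessor is the sink, and let $N$ be the new number of vertices. In a solvable instance the set $\{v_1,v_2\}$ is reachable. Otherwise no reachable set contains $v_1$ or $v_2$.

Give each vertex $v$ two *switches*: a pebble switch $\mathsf p_v$ and a ticket switch $\mathsf t_v$. All switches are initially off, and any switch may be turned off at any time. A switch $u$ may be turned on if all switches in $A(u)$ are on and at least $r_u$ switches of the other type are off, where

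$$
A(\mathsf t_v)=\{\mathsf p_w: w\text{ is a predecessor of }v\},\qquad r_{\mathsf t_v}=N-\kappa+1,
$$

$$
A(\mathsf p_v)=\{\mathsf t_v\},\qquad r_{\mathsf p_v}=N-1.
$$

**Lemma 1.** *Let $S=\{v:\mathsf p_v\text{ is on}\}$. Every pebbling move on $S$ can be carried out by switching, starting and ending with all tickets off. Conversely, in every reachable switch configuration, $S$ is reachable in the pebble game.*

*Proof.* To add $v$, turn on $\mathsf t_v$, turn on $\mathsf p_v$, and turn off $\mathsf t_v$. To remove $v$, turn off $\mathsf p_v$.

For the converse, we show by induction that $S$ is reachable, and that $S\cup\{v\}$ is reachable whenever $\mathsf t_v$ is on. Turning a switch off preserves this, because subsets of reachable sets are reachable. Turning on $\mathsf t_v$ requires that $S$ contain the predecessors of $v$ and that $|S|<\kappa$. Turning on $\mathsf p_v$ requires that $\mathsf t_v$ be the only ticket that is on. Both moves therefore preserve the claim. ∎

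### B. Amplitude levels

Fix $\varepsilon\in(0,1/2)$. Choose an odd $k\ge7$ so large that the amplitude $\hat\alpha$ defined by $\Omega(\hat\alpha)=(k+3)/(k+4)$ is less than $\varepsilon$. Put

$$
\rho=\sqrt{\frac{k-2}{k+2}},\qquad \lambda=\frac{k}{\sqrt{k^2-4}},\qquad\text{so that}\qquad k\rho=(k-2)\lambda,\quad (k+2)\rho\lambda=k. \tag{3}
$$

Since $\lambda^{-2}=1-4/k^2>\Omega(\hat\alpha)$, we can choose four *levels* $0<\beta_-<\beta_0<\beta_+<\beta_{\rm s}<\hat\alpha$, with $\beta_-$ and $\beta_{\rm s}$ rational, such that

$$
\Omega(\beta_-)=\lambda\,\Omega(\beta_0),\qquad \Omega(\beta_+)=\Omega(\beta_0)/\lambda. \tag{4}
$$

Choose $\mu_0>0$ so that the four intervals $I_\beta=\{\alpha:|\Omega(\alpha)/\Omega(\beta)-1|\le\mu_0\}$ are disjoint and lie in $(0,\hat\alpha)$. Choose $\delta>0$ so that $[\beta-10\delta,\beta+10\delta]\subseteq I_\beta$ for each level $\beta$. These constants depend only on $\varepsilon$.

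The network has one small parameter $\gamma$. **From here on, $O(X)$ denotes a quantity bounded in absolute value by $CN^CX$, where $C$ depends only on $\varepsilon$.** We take $1/\gamma$ to be an integer larger than a sufficiently large fixed polynomial in $N$.

### C. Machines and lines

Every machine has $m_i=1$, $P_i=0$ and a line to the infinite bus, and $\theta^*=0$. There are two kinds of machines.

- An *oscillator* $j$ has angle $q_j$, damping $\gamma^6$ and natural frequency $\rho_j\in\{1,\rho\}$.
- An *absorber* $c$ has angle $z_c$, damping $\gamma$ and tuning frequency $\nu_c$.

Every remaining line joins an oscillator $j$ to an absorber $c$. It carries an odd *harmonic* $l_{cj}\le k+2$, a level $\beta_{cj}$, and a positive integer *weight* $b_{cj}$. We call the $\beta_{cj}$ the levels of $j$. The network has four parts.

1. **Switches.** Each switch is an oscillator, with natural frequency $1$ for pebble switches and $\rho$ for tickets.

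2. **Tests.** Each switch $u$ owns an absorber called its *off-test*, which tests all $N$ switches of the other type. If $A(u)\ne\emptyset$, it also owns an *on-test*, which tests the switches in $A(u)$. For each switch it tests, a test has its own *mirror*, a new oscillator with the natural frequency of that switch. A test is joined to its owner, its tested switches and its mirrors, with the following labels.

| Line | Level | Weight | Harmonic, $u$ a pebble switch | Harmonic, $u$ a ticket |
|---|---|---|---|---|
| off-test to owner $u$ | $\beta_0$ | $N+r_u$ | $k$ | $k$ |
| off-test to tested switch or mirror | $\beta_-$ | $1$ | $k+2$ | $k-2$ |
| on-test to owner $u$ | $\beta_0$ | $2N\lvert A(u)\rvert$ | $k-2$ | $k+2$ |
| on-test to tested switch or mirror | $\beta_+$ | $N$ | $k$ | $k$ |

3. **Stops.** Each switch and each mirror is joined to an absorber of its own, with level $\beta_{\rm s}$, harmonic 1 and weight 1.

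4. **Output.** One more absorber $c_\star$ is joined to $\mathsf p_{v_1}$, to $\mathsf p_{v_2}$, and to a new oscillator $\star$ of natural frequency 1. All three lines have level $\beta_+$ and harmonic 1. Their weights are $b_\star$, $b_\star$ and $1$, where $b_\star$ is a fixed integer with $b_\star s_1\ge2$ on $I_{\beta_+}$.

By (3) and (4), the number

$$
\nu_c=l_{cj}\,\rho_j\,\Omega(\beta_{cj}) \tag{5}
$$

is the same for all neighbors $j$ of $c$. This defines $\nu_c$, which lies in $[1/2,k+2]$.

For each of the finitely many constants $w$ below, fix a multiple $[w]$ of $\gamma^3$ within $\gamma^3$ of $w$. The line coefficients are

$$
y_{cj}=\gamma^3b_{cj}\big[1/s_{l_{cj}}(\beta_{cj})\big],\qquad y_{c0}=[\nu_c^2],\qquad y_{j0}=\rho_j^2-\sum_{c\sim j}y_{cj}.
$$

The constants are values of elliptic integrals, their inverses and elementary functions at fixed regular points, so they are computable in time polynomial in the number of bits. The network is therefore computable in time polynomial in $N$ and $\log(1/\gamma)$. Its data are quotients of integers bounded by a polynomial in $1/\gamma$. Its size $n$ is at most a constant times $N^2$ and does not depend on $\gamma$.

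For this network, (1) takes the form

$$
\ddot q_j+\rho_j^2\sin q_j=\cos q_j\sum_{c\sim j}y_{cj}z_c+\eta_j+O\big(\gamma^6|\dot q_j|+\gamma^3\|z\|_\infty^2\big), \tag{6}
$$

$$
\ddot z_c+\gamma\dot z_c+\nu_c^2z_c=\sum_{j\sim c}y_{cj}\sin q_j+\eta_c+O\big(\gamma^3|z_c|+|z_c|^3\big). \tag{7}
$$

## IV. Transient Stability Analysis

In this section we show that a disturbance of size $\gamma^5/8$ can change the amplitudes only according to the switching rules.

### A. Energy exchange with the absorbers

Let $h_j$ and $\alpha_j$ be the energy and amplitude of oscillator $j$, computed from $(q_j,\dot q_j)$ as in Section II-B. Put

$$
\Omega_j=\rho_j\Omega(\alpha_j),\qquad \Delta_{cj}=l_{cj}\Omega_j-\nu_c.
$$

We say that $j$ is *in tune* with a neighbor $c$ if $|\alpha_j-\beta_{cj}|<\delta$. For $\alpha_j\le\hat\alpha$ there is a constant $C_0>0$ such that

$$
|\Delta_{cj}|\ge C_0|\alpha_j-\beta_{cj}|,\qquad |l\Omega_j-\nu_c|\ge\tfrac12\quad\text{for odd }l\ne l_{cj}. \tag{8}
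$$

The first bound holds because $\Omega$ is strictly decreasing and $\Omega'(\beta_{cj})\ne0$. The second holds because $\rho\ge1/2$ and $(l+2)\Omega(\hat\alpha)-l\ge1$ for $l\le k+2$.

Every solution of $\ddot z+\gamma\dot z+\nu_c^2z=f$ satisfies

$$
|z(t)|+|\dot z(t)|=O\big(e^{-\gamma t/2}(|z(0)|+|\dot z(0)|)+\min\{t,1/\gamma\}\sup|f|\big). \tag{9}
$$

If the oscillators follow free motions, the steady response of the linear part of (7) is

$$
Z_c(\alpha,\varphi)=\operatorname{Im}\sum_{j\sim c}\sum_{l\ \mathrm{odd}}y_{cj}\,s_l(\alpha_j)\,\chi_c(l\Omega_j)\,e^{\mathrm il\varphi_j},\qquad \chi_c(w)=\frac1{\nu_c^2-w^2+\mathrm i\gamma w}. \tag{10}
$$

It is smooth in $(\alpha,\varphi)$, being the convolution of the free forcing with an exponentially decaying kernel. Let $\dot Z_c$ be its derivative along the free motions. We use the bound

$$
(1+w)|\chi_c(w)|=O\big(1/(\gamma+|w-\nu_c|)\big),\qquad w\ge0. \tag{11}
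$$

Suppose that all amplitudes are at most $\hat\alpha$. Then $|Z_c|+|\dot Z_c|$ is $O(\gamma^2)$, and it is $O(\gamma^3)$ if no oscillator is in tune with $c$. Moreover,

$$
y_{cj}s_{l_{cj}}(\alpha_j)=\gamma^3\big(b_{cj}+O(|\Delta_{cj}|+\gamma^3)\big),\qquad
\chi_c(\nu_c+\Delta_{cj})=\frac{1}{\mathrm i\nu_c(\gamma+2\mathrm i\Delta_{cj})}+O(1).
$$

Together with (8), this gives

$$
Z_c=-\frac{\gamma^3}{\nu_c}\operatorname{Re}F_c+O(\gamma^3),\qquad
F_c=\sum_{j\sim c}\frac{b_{cj}\,e^{\mathrm il_{cj}\varphi_j}}{\gamma+2\mathrm i\Delta_{cj}}. \tag{12}
$$

An oscillator that is not in tune with $c$ contributes $O(1)$ to $F_c$.

Call a trajectory *admissible* if $\|\eta\|\le\gamma^5$ and, initially, $|z_c|+|\dot z_c|\le\gamma^2$ for all $c$. Put $T=\gamma^{-2}$.

**Lemma 2.** *Consider an admissible trajectory and a time $t_0$ at which all amplitudes are at most $\hat\alpha$. Let $\hat q_j$ be the free motions through the oscillator states at $t_0$, and let $Z_c$ be the corresponding steady responses.*

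*(i) On $[t_0,t_0+T]$, each amplitude changes by $O(\gamma^3)$, and*

$$
|q_j-\hat q_j|+|\dot q_j-\dot{\hat q}_j|=O(\gamma),\qquad
|z_c-Z_c|+|\dot z_c-\dot Z_c|=O\big(\gamma^3+\gamma^2e^{-\gamma(t-t_0)/2}\big).
$$

*(ii) With amplitudes, detunings and tuning evaluated at $t_0$,*

$$
h_j(t_0+T)-h_j(t_0)=\int_{t_0}^{t_0+T}\eta_j\dot q_j\,dt-\sum_{c:\ j\text{ in tune with }c}W_{cj}+O(\gamma^4),
$$

*where*

$$
W_{cj}\ge\frac{\gamma^3}{2}\,\tilde b_{cj}\left(\frac{b_{cj}}{1+4\Delta_{cj}^2/\gamma^2}-B_{cj}\right). \tag{13}
$$

*Here $0<\tilde b_{cj}=b_{cj}+O(|\Delta_{cj}|+\gamma^3)$, and $B_{cj}$ is the total weight of the other oscillators in tune with $c$.*

*Proof.* (i) As long as $|z_c|\le\gamma$, the right side of (7) is $O(\gamma^3)$. By (9) and continuity, $|z_c|+|\dot z_c|=O(\gamma^2)$ at all times.

While $\alpha_j\le1$, the right side $f_j$ of (6) is therefore $O(\gamma^5)$. We have $|\dot h_j|\le\sqrt{2h_j}\,|f_j|$, and $\alpha_j$ is a Lipschitz function of $\sqrt{h_j}$ in this range. Thus $\alpha_j$ changes by $O(\gamma^5T)=O(\gamma^3)$ and stays below 1.

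For amplitudes at most 1, the free flow $\Phi_t$ satisfies $\|D\Phi_t\|=O(1+t)$. Indeed, $D\Phi_t$ is a shear of size $\rho_j\alpha\Omega'(\alpha)t$ in the uniformly nondegenerate frame $(\partial_\alpha,\alpha^{-1}\partial_\varphi)$, and the bound extends to $\alpha=0$ by continuity. Integrating

$$
\frac{d}{dt'}\Phi_{t-t'}\big(q_j(t'),\dot q_j(t')\big)=D\Phi_{t-t'}\cdot(0,f_j(t'))
$$

bounds the distance to the free motion by $O(\gamma^5T^2)=O(\gamma)$.

It follows that $z_c-Z_c$ solves the linear absorber equation with forcing $O(\gamma^4)$ and initial data $O(\gamma^2)$. Now (9) completes (i).

(ii) By (6),

$$
\dot h_j=\eta_j\dot q_j+\sum_{c\sim j}y_{cj}z_c\frac{d}{dt}\sin q_j+O(\gamma^6).
$$

Integrate, and in the sum replace $q_j$ by $\hat q_j$ and $z_c$ by $-\gamma^3\operatorname{Re}F_c/\nu_c$. By (i) and (12), the total error is $O(\gamma^6T+\gamma^5/\gamma)=O(\gamma^4)$. The term belonging to $c$ becomes

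$$
-\frac{\gamma^3y_{cj}}{2\nu_c}\sum_{l\ \mathrm{odd}}l\,\Omega_js_l(\alpha_j)\operatorname{Re}\int_{t_0}^{t_0+T}F_c\,\big(e^{\mathrm il\varphi_j}+e^{-\mathrm il\varphi_j}\big)\,dt. \tag{14}
$$

A summand of $F_c$ with detuning $\Delta$ has frequency $\nu_c+\Delta$ and modulus $O(1/(\gamma+|\Delta|))$. Multiply it by $e^{\mathrm iwt}$, where $|w+\nu_c|\ge C_1:=\min\{1/2,C_0\delta\}$. If $|\Delta|\ge C_1/2$, the product is $O(1)$. Otherwise it oscillates with frequency at least $C_1/2$, and its integral is $O(1/\gamma)$. In both cases the integral is $O(T)$.

By (8), this estimate covers every exponential in (14) except $e^{-\mathrm il_{cj}\varphi_j}$ when $j$ is in tune with $c$. The terms it covers sum to $O(\gamma^4)$. The remaining term is $-W_{cj}$, where

$$
W_{cj}=\frac{\gamma^6}{2}\tilde b_{cj}\int_{t_0}^{t_0+T}\operatorname{Re}\big(e^{-\mathrm il_{cj}\varphi_j}F_c\big)dt,\qquad
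\tilde b_{cj}=\frac{y_{cj}\,l_{cj}\Omega_j\,s_{l_{cj}}(\alpha_j)}{\gamma^3\nu_c}.
$$

In this definition we keep only the summands of $F_c$ that are in tune, which costs another $O(\gamma^4)$. The summand of $j$ contributes $b_{cj}\gamma/(\gamma^2+4\Delta_{cj}^2)$ to the integrand. The others contribute at least $-B_{cj}/\gamma$. This proves (13). ∎

### B. Stability under operational constraints

**Theorem 1.** *If the pebbling instance is not solvable, then every trajectory from the equilibrium with $\|\eta\|\le\gamma^5/8$ satisfies $\|x(t)\|_\infty\le\varepsilon$ for all $t\ge0$.*

*Proof.* Sample the trajectory at the multiples of $T$, and call a switch on if its amplitude exceeds $\beta_0$. We prove by induction that, at every sampling time, all amplitudes are at most $\beta_{\rm s}$, that $\alpha_\star\le\beta_+$, and that the switch configuration is reachable under the switching rules.

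Assume this at time $t_0$. Suppose that oscillator $j$ crosses one of its levels $\beta$ upward, meaning $\alpha_j(t_0)\le\beta<\alpha_j(t_0+T)$. By Lemma 2(i), $j$ is in tune with exactly the absorbers for which $\beta_{cj}=\beta$, and for these $\Delta_{cj}=O(\gamma^3)$. Since $|\dot q_j|\le1$, Lemma 2(ii) gives

$$
0<\frac{\gamma^3}{8}-\frac{\gamma^3}{2}D_j+O(\gamma^4),\qquad D_j=\sum_{c:\ \beta_{cj}=\beta}b_{cj}(b_{cj}-B_{cj}).
$$

As $D_j$ is an integer, a crossing requires $D_j\le0$.

At a stop, $D_j=1$, so no oscillator crosses $\beta_{\rm s}$. By Lemma 1, $\mathsf p_{v_1}$ and $\mathsf p_{v_2}$ are off, and hence not in tune with $c_\star$. Thus $D_\star=1$, and $\star$ does not cross $\beta_+$.

Now let a switch $u$ cross $\beta_0$. Let $r'\le N$ be the number of tested switches in tune with its off-test. That test contributes at least

$$
(N+r_u)(r_u-r')\ge-N^2
$$

to $D_u$, and the contribution is positive if $r'<r_u$. The on-test contributes at least $0$, and at least $2N^2$ if some switch of $A(u)$ is not in tune with it.

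Therefore $D_u\le0$ forces all switches of $A(u)$ to be within $\delta$ of $\beta_+$, and at least $r_u$ switches of the other type to be within $\delta$ of $\beta_-$. The former are on and the latter are off, both at $t_0$ and at $t_0+T$. The changes between the two sampling times are thus legal switching moves in any order. This completes the induction.

Between sampling times, $\alpha_j\le\beta_{\rm s}+O(\gamma^3)<\varepsilon$. Finally, $|q_j|,|\dot q_j|\le\alpha_j$ and $|z_c|+|\dot z_c|=O(\gamma^2)$. ∎

## V. Loss of Synchronism

We now show that a much smaller disturbance can carry out every legal move. The disturbance acts on every machine, so we may prescribe a trajectory and read the required $\eta$ from (6) and (7).

### A. Elementary moves

Let $X(\alpha,\varphi)$ be the state in which the oscillators have amplitudes $\alpha$ and phases $\varphi$, and $(z_c,\dot z_c)=(Z_c,\dot Z_c)$. Then $X(0,\varphi)=x^*$.

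**Lemma 3.** *Let $(\alpha(\xi),\psi(\xi))$, $\xi\in[0,1]$, be a smooth path with amplitudes in $[0,\pi)$, parametrized to be constant near both ends. For $0\le t\le\Theta$, put*

$$
\varphi_j(t)=\psi_j(t/\Theta)+\int_0^t\rho_j\Omega\big(\alpha_j(t'/\Theta)\big)\,dt'.
$$

*Suppose that $|Z_c(\alpha(t/\Theta),\varphi(t))|\le\zeta$ for all $c$, $t$ and $\Theta$, where $\gamma^3\le\zeta\le\gamma^2$. Then, for large $\Theta$, a disturbance of size $O(\gamma^3\zeta)$ steers $X(\alpha(0),\varphi(0))$ to $X(\alpha(1),\varphi(\Theta))$.*

*At any $\alpha$ where $|Z_c|\le\zeta$ for all $c$ and all phases, the phases can be changed arbitrarily with the same bound on the disturbance.*

*Proof.* Prescribe $q_j=Q(\alpha_j,\varphi_j)$ and $z_c=Z_c(\alpha,\varphi)$ along the path. If $\alpha$ and $\psi$ were constant, these functions would solve the pendulum equation and the linear part of (7) exactly. The required disturbance would then be $O(\gamma^6+\gamma^3\zeta+\zeta^3)=O(\gamma^3\zeta)$.

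The variation of $\alpha$ and $\psi$ adds terms that tend to zero uniformly as $\Theta\to\infty$, with $\gamma$ fixed. The convergence is also uniform over $\psi$ bounded in $C^2$. For the last claim, keep $\alpha$ constant, fix a large $\Theta$, and choose $\psi_j(1)-\psi_j(0)\in[0,2\pi)$ to give the desired final phases. ∎

Call $X(\alpha,\varphi)$ *parked* if all amplitudes are below $\beta_{\rm s}$ and no oscillator is in tune with an absorber. The *position* of a state records, for each oscillator, which of its levels lie below its amplitude.

**Lemma 4.** *Each of the following can be done with $\|\eta\|=O(\gamma^6)$.*

*(a) Shift: pass from a parked state to any parked state with the same position.*

*(b) Rise: from a parked state, move each oscillator $j$ of a set $J$ above its next level $\beta_j\ne\beta_{\rm s}$, ending parked, provided there are signs $\sigma_j=\pm1$ such that*

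$$
\sum_{j\in J:\ j\sim c,\ \beta_{cj}=\beta_j}\sigma_jb_{cj}=0\qquad\text{for every absorber }c. \tag{15}
$$

*(c) Settle: from a state of an admissible trajectory in which each $\alpha_j$ is at most $\beta_{\rm s}-2\delta$ and at least $2\delta$ from the levels of $j$, reach a parked state with the same position.*

*(d) Fall: from a parked state, move one oscillator below the highest of its levels that it exceeds, ending parked.*

*In (b) and (d), the positions of the other oscillators do not change.*

*Proof.* (a) The parked amplitudes with a given position form a box, on which $Z_c=O(\gamma^3)$ for all phases. Apply Lemma 3.

(b) Shift each $j\in J$ to the lower end of $I_{\beta_j}$, with phase $0$ if $\sigma_j=1$ and $\pi$ otherwise. Keep $\psi$ constant, and follow the path $\Omega(\alpha_j)=(1+\mu)\Omega(\beta_j)$ as a common parameter $\mu$ decreases from $\mu_0$ to $-\mu_0$.

By (5), all oscillators in the sum (15) have the same detuning $\mu\nu_c$. Since the harmonics are odd,

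$$
e^{\mathrm il_{cj}\varphi_j}=\sigma_j\exp\Big(\mathrm i\nu_c\int_0^t(1+\mu)\,dt'\Big).
$$

Their terms in $F_c$ therefore cancel. No other oscillator is in tune with $c$, so $Z_c=O(\gamma^3)$ by (12), and Lemma 3 applies.

(c) Set $\eta=0$ for a time $T$. By Lemma 2(i), the oscillators stay out of tune, and at the end $|z_c|+|\dot z_c|=O(\gamma^3)$.

From then on, prescribe free motions for the oscillators and $z_c=Z_c+H_c$, where $H_c$ solves the homogeneous linear absorber equation and matches the current state. Then $H_c=O(\gamma^3)$, and it decays. Once $|H_c|+|\dot H_c|\le\gamma^6$, remove $H_c$ with a smooth cutoff over one unit of time. By (6) and (7), the required disturbance is $O(\gamma^6)$.

(d) Let $j$ be the oscillator and $\beta$ the level. Shift to $\alpha_j=\beta+3\delta$, with all other amplitudes at least $3\delta$ from all four levels. Apply $\eta_j=-\Lambda\gamma^6\dot q_j$ and no other disturbance. The trajectory is admissible if $\Lambda\gamma\le1$.

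Consider a period of length $T$ at whose start $\beta-2\delta<\alpha_j\le\beta+3\delta$ and the other oscillators are out of tune. Then every $B_{cj}$ is zero. By Lemma 2(i), $\int\dot q_j^2\,dt\ge C_2T$ for a constant $C_2>0$. By Lemma 2(ii), $h_j$ falls by at least $(C_2\Lambda-O(1))\gamma^4$, and every other energy changes by $O(\gamma^4)$. The implied constants do not depend on $\Lambda$.

Take $\Lambda$ to be a sufficiently large polynomial in $N$. Within $1+O(1/(\Lambda\gamma^4))$ periods, $\alpha_j$ reaches $\beta-2\delta$. During this time the other energies change by $O(1/\Lambda+\gamma^4)$. Their amplitudes thus move by less than $\delta$, which justifies the assumption on each period. At the first sampling time with $\alpha_j\le\beta-2\delta$, apply (c). ∎

The *code* of a switch configuration is the position in which the switches that are on lie between $\beta_0$ and $\beta_+$, and every other oscillator lies below all its levels. The equilibrium is a parked state with the code of the initial configuration.

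**Lemma 5.** *Every legal switching move can be carried out, between parked states with the corresponding codes, with $\|\eta\|=O(\gamma^6)$.*

*Proof.* A switch is turned off by two falls.

To turn on $u$, first raise it above $\beta_-$ together with its mirrors in all off-tests. Give $u$ the sign $+1$ and the mirrors the sign $-1$, so that (15) holds. Then let the mirrors fall.

Next, choose $r_u$ switches of the other type that are off. These switches and the switches of $A(u)$ are the *witnesses*. Perform one rise with the following oscillators:

- the switch $u$, through $\beta_0$, with sign $+1$;
- each witness, through $\beta_-$ if it is off and through $\beta_+$ if it is on, with sign $-1$;
- all mirrors of the tests owned by $u$, with sign $-1$;
- for each witness, its mirrors in all other tests at the level it crosses, with sign $+1$.

The sum (15) equals $(N+r_u)-r_u-N=0$ for the off-test of $u$, and $(2N-N-N)|A(u)|=0$ for its on-test. In every other test, each witness that appears is cancelled by its mirror. The sums for the stops are empty. The sum for $c_\star$ is empty as well, since $\mathsf p_{v_1}$ and $\mathsf p_{v_2}$ belong to no set $A(u)$.

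Finally, let all these oscillators except $u$ fall back, one at a time. ∎

### B. A disturbance that causes a pole slip

Put $L=\lceil\ln(1/\gamma)\rceil$.

**Theorem 2.** *From a parked state with the code of $\{\mathsf p_{v_1},\mathsf p_{v_2}\}$, a disturbance of size $O(L\gamma^6)$ drives $q_\star$ to $2\pi$. If the pebbling instance is solvable, the same is true from the equilibrium.*

*Proof.* The second statement follows from the first by Lemmas 1 and 5. Each move starts and ends exactly at a parked state, so the bound does not depend on the number of moves.

Call $\mathsf p_{v_1}$ and $\mathsf p_{v_2}$ the *partners*. Put

$$
\nu=\nu_{c_\star}=\Omega(\beta_+)<1,\qquad \Delta_0=\frac{\nu}{4L}.
$$

The partners will have a common amplitude $\alpha_{\rm p}\in I_{\beta_+}$, where they can be in tune only with $c_\star$. All oscillators other than the partners and $\star$ keep their amplitudes. Thus $Z_c=O(\gamma^3)$ for $c\ne c_\star$.

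By (10), (11) and the boundedness of $\sum_ls_l$, we have

$$
|Z_{c_\star}|+|\dot Z_{c_\star}|=O(L\gamma^3) \tag{16}
$$

whenever the terms of (10) with frequency closer than $\Delta_0$ to $\nu$ are absent or cancel. Along such paths, Lemma 3 requires a disturbance of size $O(L\gamma^6)$.

*Approach to the separatrix.* Bring the partners to the frequency $\nu+\Delta_0$. Increase $\alpha_\star$ until $\Omega_\star=\nu/(2L)=2\Delta_0$. Consecutive odd harmonics of $\star$ are at least $4\Delta_0$ apart throughout, so at most one lies in the band $[\nu-\Delta_0,\nu+\Delta_0]$ at a time. None lies in the band at the start or at the end.

While a harmonic $l$ traverses the band, give the partners the frequency $l\Omega_\star$ and the phases $l\varphi_\star+\pi\pm\psi$, where

$$
\cos\psi=\frac{s_l(\alpha_\star)}{2b_\star s_1(\alpha_{\rm p})}\in(0,\tfrac12].
$$

The angle $\psi$ varies smoothly along the path. The three terms of (10) at frequency $l\Omega_\star$ cancel exactly, because each partner's line coefficient is $b_\star$ times that of $\star$.

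After the traversal, hold $\alpha_\star$ fixed and return the partners to the frequency $\nu+\Delta_0$ with opposite phases, so that they cancel each other. All changes of phase between these steps are made while no frequency is in the interior of the band. Hence (16) holds throughout.

*Crossing the separatrix.* At the end, by Section II-B,

$$
2-h_\star=2\cos^2(\alpha_\star/2)\le 2C^2e^{-2\pi L}\le\gamma^6 .
$$

Set the phase of $\star$ to $0$, and restart the clock. Prescribe $\ddot q_\star+\sin q_\star=4\gamma^6$ for $t\le1$, and $\ddot q_\star+\sin q_\star=0$ afterwards. The initial speed is close to $2$ and the acceleration is at least $-1$, so $q_\star(1)\ge1$. The energy after time 1 is therefore at least $2+\gamma^6$. Thus $q_\star$ reaches $2\pi$ within a time

$$
1+\int_0^{2\pi}\frac{dq}{\sqrt{2\gamma^6+4\cos^2(q/2)}}=O(L).
$$

Meanwhile, prescribe free motions for the other oscillators, and let the absorbers solve the undisturbed linear part of (7). By (9) and (16), they remain $O(L\gamma^3)$. The required disturbance is again $O(L\gamma^6)$. ∎

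## VI. Robustness Measure of Transient Stability

### A. Computational complexity

We can now state the main result.

**Theorem 3.** *(a) The gap problem is in PSPACE.*

*(b) Fix $\varepsilon\in(0,1/2)$ and an integer $p\ge1$, and let $G=2^{n^p}$. Given a rational $a>0$ and an $n$-machine network with $m_i=1$, $P=0$ and $\theta^*=0$, it is PSPACE-hard to distinguish the following cases for trajectories from the equilibrium:*

- *some disturbance with $\|\eta\|<a$ drives the angle across a line to $2\pi$;*
- *every disturbance with $\|\eta\|\le Ga$ keeps $\|x(t)\|_\infty\le\varepsilon$ for all $t\ge0$.*

*With $G=n^p$, the same holds even if all data are quotients of integers bounded by a polynomial in $n$.*

*Proof.* (a) We use a grid search of the kind familiar from robust reachability; see [16]. Let $R(\theta,\dot\theta,\ddot\theta)$ be the disturbance that (1) assigns to a curve $\theta(t)$. Below, $\Gamma_1$ and $\Gamma_2$ are bounds obtained from the Lipschitz constants of $R$ and the acceleration bound on $\mathcal C$. They have polynomially many bits and do not depend on the step $\tau$.

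Consider finite sequences $\theta^0=\theta^1=\theta^*,\theta^2,\dots$ in $\theta^*+\tau^3\mathbb Z^n$, and put

$$
v^r=(\theta^r-\theta^{r-1})/\tau,\qquad w^r=(v^{r+1}-v^r)/\tau.
$$

Call a sequence *accepting* if:

- every $(\theta^r,v^r)$ is within $\Gamma_1\tau$ of $\mathcal C$;
- the last such pair is within $\Gamma_1\tau$ of the complement of $\mathcal C$;
- $\|R(\theta^r,v^r,w^r)\|_\infty\le a+\Gamma_1\tau$ at every step.

Suppose $\eta^*<a$. Take a trajectory that leaves $\mathcal C$ with $\|\eta\|<a$, and precede it by a rest at $x^*$. Sample it with step $\tau$ until its first exit, and round to the grid. Up to an error of $4\tau$, each $w^r$ is a weighted average of $\ddot\theta$ over two steps. Since $R$ is affine in $\ddot\theta$, the sequence is accepting.

Conversely, an accepting sequence defines a $C^1$ quadratic spline with

$$
\theta(r\tau)=\tfrac12(\theta^{r-1}+\theta^r),\qquad \dot\theta(r\tau)=v^r,\qquad \ddot\theta=w^r\ \text{ on }(r\tau,(r+1)\tau).
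$$

It starts at $x^*$. Precede it by one unit of time at rest. On the last unit of time, add a cubic that vanishes with its derivative at the left end and moves the final state outside $\mathcal C$. The cubic can be taken of size proportional to $\tau$, so the resulting trajectory has $\|\eta\|\le a+\Gamma_2\tau$. If $\Gamma_2\tau<a'-a$, then $\eta^*<a'$.

Such a $\tau$ has polynomially many bits. The conditions need only be checked to accuracy $\tau$, which can be absorbed in $\Gamma_2$. Since $\mathcal C$ is bounded, a nondeterministic algorithm can guess the sequence in polynomial space, storing three terms at a time. Nondeterministic polynomial space equals PSPACE [17].

(b) Given a pebbling instance, build the network of Section III. Its size $n$ does not depend on $\gamma$, so $G$ is known before $\gamma$ is chosen. Take

$$
1/\gamma=(CN^CG)^2,\qquad a=\frac{\gamma^5}{8G}, \tag{17}
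$$

with $C$ a sufficiently large integer. Then the bound $O(L\gamma^6)$ of Theorem 2 is less than $a$. A solvable instance gives the first case by Theorem 2, and an unsolvable instance gives the second by Theorem 1. The data have polynomially many bits when $G=2^{n^p}$, and polynomially bounded numerators and denominators when $G=n^p$. ∎

To apply this to certificates, define a *certificate scheme* to be a polynomial-time verifier that receives a network, a rational $\bar\eta$ and a witness of polynomial length, and accepts only if $\bar\eta\le\eta^*$. Rational solutions of linear matrix inequalities and sum-of-squares identities of polynomial size are examples of witnesses. The scheme is *tight within a factor $G$* if every rational $\bar\eta\in(0,\eta^*/G]$ has an accepted witness.

**Corollary.** *Fix an integer $p\ge1$ and rational limits $0<\bar\theta<2\pi$ and $\bar\omega>0$, common to all lines and all machines. The gap problem with $a'/a=2^{n^p}$ is PSPACE-complete. Unless P = PSPACE, no polynomial-time algorithm approximates $\eta^*$ within this factor. Unless NP = PSPACE, no certificate scheme is tight within this factor. For polynomially bounded data, the same statements hold with the factor $n^p$.*

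*Proof.* Take $\varepsilon<\min\{\bar\theta/2,\bar\omega,1/2\}$. The two cases of Theorem 3(b) then give $\eta^*<a$ and $\eta^*\ge Ga$. A tight scheme has an accepted witness for $\bar\eta=a$ exactly in the second case. This would place the complement of the pebbling problem, and hence all of PSPACE, in NP. ∎

**Remark.** Measuring $\eta(t)$ in the Euclidean norm changes $\eta^*$ by a factor of at most $\sqrt n$, so the hardness results are unaffected. The formulation in [1] also asks that undisturbed trajectories in $\mathcal X$ converge to $x^*$. This can only lower the measure, and it holds in the second case of Theorem 3(b). There the reachable set lies where the energy is strictly convex, and LaSalle's principle gives convergence.

### B. Convex Lyapunov functions

A sublevel set of a convex Lyapunov function, intersected with the operational constraints, is convex. The invariant sets of [1] are of this kind. For such sets no complexity assumption is needed.

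**Theorem 4.** *Fix limits $0<\bar\theta<2\pi$ and $\bar\omega>0$. For every integer $G\ge1$, there is a network of 428 machines with $\eta^*>0$ in which no convex set $\mathcal X$, with $x^*\in\mathcal X\subseteq\mathcal C$, is invariant under all disturbances with $\|\eta\|\le\eta^*/G$.*

*Proof.* Take the complete binary tree with seven vertices, directed toward its root, and let $\kappa=3$. A child of the root can be pebbled only when the pebbled set consists exactly of its two leaves. The two children are thus never pebbled together, and the instance is not solvable.

Here $N=9$. The network has 18 switches, 32 tests, 179 mirrors, 197 stops and 2 output machines, for a total of 428. Choose $\varepsilon$ as in the corollary, and $\gamma$ and $a$ as in (17). By Theorem 1, $\eta^*\ge Ga$.

Let $\mathcal X\ni x^*$ be convex and invariant for $\|\eta\|\le a$. Let $u$ and $w$ be the pebble switches of the two children of the root. Each can be turned on alone. The other can then be raised above $\beta_-$, as in the first step of Lemma 5. By Lemma 4(a), $\mathcal X$ contains the two parked states with

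$$
(\alpha_u,\alpha_w)=(\beta_0+6\delta,\ \beta_0-2\delta)\qquad\text{and}\qquad(\alpha_u,\alpha_w)=(\beta_0-2\delta,\ \beta_0+6\delta),
$$

all other amplitudes zero, and all phases $\pi/2$. In both states, each oscillator is momentarily at rest at the angle $\alpha_j$.

Their midpoint lies in $\mathcal X$. It has $\alpha_u=\alpha_w=\beta_0+2\delta$, and its absorber states are $O(\gamma^3)$. By Lemma 4(c), $\mathcal X$ contains a parked state with the code of $\{u,w\}$.

From this configuration one can legally pebble the root, remove its children, pebble $v_1$ and $v_2$, and remove the root. By Lemmas 1 and 5 and Theorem 2, $\mathcal X$ contains a state with $q_\star=2\pi$. Hence $\mathcal X\not\subseteq\mathcal C$. ∎

## VII. Conclusion

We showed that the largest disturbance a lossless power network tolerates is PSPACE-complete to approximate. In the robust instances of the reduction, all trajectories stay in an arbitrarily small neighborhood of the equilibrium, where the energy is strictly convex. Convexity of the energy therefore does not make the robustness measure tractable. Requiring a convex certificate can itself cost an unbounded factor.

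These are worst-case results. The construction uses damping coefficients of very different sizes, finely tuned resonances, buses of high degree, and disturbances of unrestricted duration. It does not show that existing certificates perform poorly on typical grids. It shows that a guarantee of their accuracy requires assumptions beyond losslessness, equal inertias, light loading and tight operating limits.
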